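# BOUNDING THE ASYMMETRIC ERROR OF A CONVEX COMBINATION OF CLASSIFIERS WITH THE OPTIMAL POWER OF THE LOGARITHM

Claude

*Autonomous unpublished manuscript*

**Abstract.** We bound the asymmetric error of a convex combination of classifiers in terms of its margins and the sparsity of its weights. The base class has uniform packing numbers $O(u^{-V})$. For $V>2$, margin $\delta$ and error level $r$, the main complexity term is $(\delta^{-2}\log(e/r))^{V/(V+2)}$. The bounds of Koltchinskii–Panchenko and Pham–Cham have $1/r$ in place of the logarithm, and recent arguments based on the fat-shattering dimension give the logarithm to the first power. We prove that the power $V/(V+2)$ is optimal. Our lower bound also matches the remaining terms, apart from a logarithmic factor in one of them. The results are new for the ordinary classification error as well.

**Keywords.** Asymmetric error, boosting, imbalanced classification, margin bounds, metric entropy

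## 1. INTRODUCTION

In an imbalanced classification problem one class is rare, and the two kinds of mistakes have different costs. Face detection is a standard example. The two classes are sampled separately, and methods such as asymmetric boosting [27] look for a convex combination $f$ of weak classifiers with a small *asymmetric error*

$$\lambda_1\mathbb P(f(x)\le0\mid y=1)+\lambda_2\mathbb P(f(x)\ge0\mid y=-1),\tag{1.1}$$

where $\lambda_1,\lambda_2>0$ are the costs. At least one of the two rates must usually be very small, so it matters how a generalization bound behaves at small error levels.

Suppose that the base class has uniform packing numbers $O(u^{-V})$, and put $\alpha=2V/(V+2)$. In the simplest case, all $n\ge\delta^{-\alpha}$ examples of one class have margin larger than $\delta$. The theorem of Pham and Cham [21] then gives an error rate of order $(\delta^{-\alpha}/n)^{2/(2+\alpha)}$ on that class. Recent work improves this to $\delta^{-\alpha}\log(en\delta^\alpha)/n$. For $V>2$ we obtain the order

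$$\frac{\delta^{-\alpha}\log^{V/(V+2)}(en\delta^\alpha)+\delta^{-1}\log(e/\delta)\log(en\delta^\alpha)}{n}.\tag{1.2}$$

Since $\alpha>1$, the full logarithm now multiplies only a smaller power of $1/\delta$. For small $\delta$, the first term is the exact worst-case order whenever $\delta^{-\alpha}\le n\le\exp(\delta^{-\zeta})$, for any fixed $0<\zeta<(V-2)/2$. Our general result also covers nonzero training error, sparse combinations, and weighted examples that are not identically distributed.

Section 2 reviews earlier bounds, Section 3 states the results, and Section 4 concludes. All proofs are in Section 5.

## 2. RELATED WORK

Margin bounds for voting methods originate with Schapire *et al.* [22]. Koltchinskii, Panchenko and Lozano [17] brought in sparsity through the $\gamma$-dimension $d(f;\gamma)$. Koltchinskii and Panchenko [16, Theorem 1] proved a ratio inequality for $\delta^{-1}$-Lipschitz losses. Pham and Cham [21, Theorem 3.2] extended it to weighted independent examples and applied it to (1.1). If $r$ is the expected loss and $n'$ the effective sample size, the deviation in these theorems is of order $\sqrt{r(T+t)/n'}$ at confidence $1-e^{-t}$, with

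$$T=d(f;\gamma)\log(n'/\delta)+(\gamma/\delta)^\alpha r^{-\alpha/2}.\tag{2.1}$$

A second line of work has logarithmic dependence on $r$ or $n$, but pays $\delta^{-2}$ for the margin. It includes [16, Theorem 2], the bounds for smooth losses in [24], and those of Gao and Zhou [9], Høgsgaard and Larsen [13], and Larsen and Schalburg [18]. For binary base classes of VC-dimension $D$ and zero empirical margin error, Høgsgaard [12] proved the rate $D\log(n\delta^2/D)/(n\delta^2)$. The matching lower bounds discussed there require $D$ to be at least of order $\log(1/\delta)$. They leave open the case of fixed $V$ and small margin, which is the setting of [16, 21] and of this paper.

The argument of [12] uses the base class only through the fat-shattering dimension of its convex hull. In our setting this dimension is $O(\delta^{-\alpha})$, by Proposition 5.1 below; see also Alon *et al.* [1]. The argument therefore yields $\delta^{-\alpha}\log(en\delta^\alpha)/n$. This is the best uniform bound that we can extract from the literature, and (1.2) improves it.

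Da Cunha, Larsen and Zou [8] avoid the logarithm for a particular bagged algorithm, but that guarantee does not apply to every combination with large margins. For imbalanced data, Cortes *et al.* [7] give Rademacher bounds with a separate margin for each class.

## 3. MAIN RESULTS

Let $\mathcal H$ be a class of functions $\mathcal X\to[-1,1]$. Let $D(\mathcal H,u)$ be the largest number of its elements that are pairwise more than $u$ apart in $L_2(\nu)$, over all finitely supported probability measures $\nu$. As in [16, 21], we assume that for some $A\ge1$ and $V>0$,

$$D(\mathcal H,u)\le(A/u)^V,\qquad0<u\le1.\tag{3.1}$$

A VC-subgraph class of dimension $D$ satisfies (3.1) with $V=2D$ [11]. The letters $K,c$ denote positive constants that depend only on $A,V$ and may change between occurrences. We assume the usual measurability conditions; countability of $\mathcal H$ suffices.

For an integer $d\ge1$ and $\gamma\in[0,1]$, let

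$$\mathcal F_{d,\gamma}=\Big\{\sum_{j\ge1}w_jh_j:\ h_j\in\mathcal H,\ w_j\ge0,\ \sum_jw_j\le1,\ \sum_{j>d}w_j\le\gamma\Big\}.$$

We call the sum of the first $d$ terms the *head*, and the rest the *tail*. Let $d(f;\gamma)$ be the least $d\ge1$ with $f\in\mathcal F_{d,\gamma}$. In particular $d(f;1)=1$. For a loss $\psi$, write $f_\psi(x,y)=\psi(yf(x))$.

For $\delta\in(0,1]$ and $L\ge1$, put

$$U=(\sqrt L/\delta)^\alpha,\qquad\ell(x)=x\log(e+x),\qquad\Psi_0(d,\gamma,\delta,L)=d\big(L+\log(e/\delta)\big)+L(\gamma/\delta)^\alpha .$$

For $V>2$ our complexity is

$$\Psi(d,\gamma,\delta,L)=\gamma^\alpha U+d\log\Big(2+\frac Ud\Big)+L\min\big\{d+\ell(\gamma/\delta),\ \ell(1/\delta)\big\}.\tag{3.2}$$

It is at most $K\Psi_0$. For $V\le2$ we set $\Psi=\Psi_0$.

The proofs in [16, 21] cover the convex hull and then apply the loss. We cover only those losses that vanish outside a set of small measure. Let $N$ denote the covering number.

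**Theorem 3.1.** *Assume (3.1). Let $Q$ be a finitely supported probability measure on $\mathcal X\times\{-1,1\}$, let $\psi:\mathbb R\to[0,1]$ be $\delta^{-1}$-Lipschitz, and let $\delta,R\in(0,1]$. Put*

$$\mathcal G=\{f_\psi:f\in\mathcal F_{d,\gamma},\ Q(f_\psi>0)\le R\},\qquad\beta=\tfrac32+\tfrac\alpha4<2 .$$

*Then for $0<s\le1$,*

$$\log N(\mathcal G,s\sqrt R,L_2(Q))\le Ks^{-\beta}\,\Psi_0(d,\gamma,\delta,\log(e/R)).$$

*If $\psi$ is monotone, the same holds with $\Psi$ in place of $\Psi_0$.*

Now let $z_i=(x_i,y_i)$, $i\le n$, be independent, with possibly different laws. Fix weights $a_i>0$, normalized so that $\sum a_i=1$. Put

$$P_ng=\sum_ia_ig(z_i),\qquad Pg=\mathbb EP_ng,\qquad n'=1/\max_ia_i .$$

For each $\delta\in\Delta=\{2^{-k}:k\ge0\}$, fix a loss $\varphi_\delta:\mathbb R\to[0,1]$.

**Theorem 3.2.** *Assume (3.1) and one of the following conditions, in which $L=\log(e/r)$.*

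*(i) Each $\varphi_\delta$ is nonincreasing and $\sqrt{\varphi_\delta}$ is $\delta^{-1}$-Lipschitz. In this case put $T(d,\gamma,\delta,r)=\Psi(d,\gamma,\delta,L)$.*

*(ii) Each $\varphi_\delta$ is $\delta^{-1}$-Lipschitz. In this case put $T(d,\gamma,\delta,r)=d\log\frac e{\delta r}+(\gamma/\delta)^\alpha\chi(r)$, where $\chi(r)$ equals $r^{1-\alpha}$ for $V>2$, $L^3$ for $V=2$, and $L$ for $V<2$.*

*Let $t>0$. With probability at least $1-e^{-t}$, every $f\in conv(\mathcal H)$ and $\delta\in\Delta$ with $r=Pf_{\varphi_\delta}>0$ satisfy*

$$\frac{Pf_{\varphi_\delta}-P_nf_{\varphi_\delta}}{\sqrt{Pf_{\varphi_\delta}}}\le K\inf_{\gamma\in[0,1]}\sqrt{\frac{T(d(f;\gamma),\gamma,\delta,r)+t}{n'}}.\tag{3.3}$$

Part (i) is the main result. For $V>2$ it turns the factor $r^{-\alpha/2}$ of (2.1) into $\log^{\alpha/2}(e/r)$. Part (ii) is a by-product which shows that (2.1) also improves under its original hypotheses. Indeed $\chi(r)=o(r^{-\alpha/2})$ as $r\to0$, and (3.3) is trivial for $r<1/n'$.

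We return to (1.1). Suppose we have $n_1$ i.i.d. positive examples and $n_2$ i.i.d. negative examples. Let $e_1(f),e_2(f)$ be the two probabilities in (1.1). Let $\hat e_j(f,\delta)$ be the fraction of the $j$-th sample on which $yf(x)\le\delta$.

**Corollary 3.1.** *Assume (3.1) and let $t>0$. With probability at least $1-e^{-t}$, for all $f\in conv(\mathcal H)$, all costs, all $\delta_1,\delta_2\in(0,1]$ and all $\gamma_1,\gamma_2\in[0,1]$,*

$$\sum_{j=1}^2\lambda_je_j(f)\le\sum_{j=1}^2\lambda_j\Big(\hat e_j+K\sqrt{\frac{\hat e_jT_j}{n_j}}+K\frac{T_j}{n_j}\Big).\tag{3.4}$$

*Here $\hat e_j=\hat e_j(f,\delta_j)$, $d_j=d(f;\gamma_j)$, and*

$$T_j=\Psi(d_j,\gamma_j,\delta_j,L_j)+t,\qquad L_j=\log\frac e{\min\{1,\ \hat e_j+\Psi(d_j,\gamma_j,\delta_j,1)/n_j\}}.$$

Unlike in [21, Corollary 3.1], the empirical error has coefficient one, and each class keeps its own margin and sample size. Taking $\gamma_j=1$ and $\hat e_j=0$ gives (1.2).

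For the lower bound, let $\Psi^-$ be (3.2) with $\ell(x)$ replaced by $x$. We state the result for the positive class; the negative class is symmetric.

**Theorem 3.3.** *For each $V>2$ there is $c>0$ with the following property. Let $n_1=n\ge1$, $\delta,r\in(0,c]$, $L=\log(e/r)$, $\gamma\in[0,1]$ and $2\le d\le U$. There are a class $\mathcal H$ satisfying (3.1) with $A=4$ and a law of the positive examples such that, with probability at least $1/2$, some $f\in conv(\mathcal H)$ has $d(f;\gamma)\le d$, takes no value in $(0,\delta]$, and satisfies*

$$\frac r2\le e_1(f)\le r,\qquad e_1(f)-\hat e_1(f,\delta)\ge c\min\Big\{r,\sqrt{\frac{r\,\Psi^-(d,\gamma,\delta,L)}n}\Big\}.$$

*If $nr\le c\Psi^-(d,\gamma,\delta,L)$, we may also require $\hat e_1(f,\delta)=0$.*

Since $f$ avoids $(0,\delta]$, this bounds the left side of (3.3) from below for every loss that equals $1$ on $(-\infty,0]$ and $0$ on $[\delta,\infty)$. The restriction $d\le U$ is harmless, because $\Psi(1,1,\delta,L)\le K\Psi(d,\gamma,\delta,L)$ when $d>U$.

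We always have $\Psi^-\le\Psi\le\Psi^-\log(e+1/\delta)$. Fix $0<\zeta<(V-2)/2$. If $L\le x^\zeta$, then $L\ell(x)\le K_\zeta(x\sqrt L)^\alpha$. Hence, for $d\le1/\delta$:

- $\Psi$ and $\Psi^-$ have the same order if $L\le(\gamma/\delta)^\zeta$, or if $\gamma\le\delta$;
- in all other cases their ratio is at most $K\log(eL)$.

The sharpness claimed after (1.2) follows by taking $d=2$, $\gamma=1$, and $r$ a small constant multiple of $\delta^{-\alpha}\log^{\alpha/2}(en\delta^\alpha)/n$.

## 4. CONCLUSION

We have bounded the asymmetric error of a combined classifier with the optimal power $V/(V+2)$ of the logarithm in the main term. The bound improves those of [16, 21], and also the one obtained by combining [12] with the fat-shattering dimension.

Three limitations remain. We do not know whether the logarithm in $\ell$ is necessary. The lower bound uses real-valued base classes and $V>2$, so we claim no optimality for binary classes or for $V\le2$. Finally, our constants depend on $A$ and $V$, so the results do not supersede [12, 18] when the dimension of the base class grows.

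## 5. PROOFS

We regard $h\in\mathcal H$ as the function $(x,y)\mapsto yh(x)$, so that $f_\psi=\psi\circ f$. In the upper bounds we add $0$ to $\mathcal H$, which changes only $A$.

Both $\Phi=\Psi_0$ and $\Phi=\Psi$ are nondecreasing in $\gamma$ and $L$. For $0<s\le1\le x$ they satisfy

$$\Phi(d,\gamma,s\delta,xL)\le Ks^{-\alpha}x\,\Phi(d,\gamma,\delta,L),\qquad\Phi(d,\gamma,\delta,L)\ge c\,(d+L+\log(1/\delta)).\tag{5.1}$$

The first inequality holds term by term. For (3.2) it uses $\ell(y/s)\le s^{-1}\log(e/s)\ell(y)$ and $\alpha>1$. The second uses $d\log(2+U/d)\ge\max\{d\log2,\log(2+U)\}$.

### 5.1. Proof for Theorem 3.1

We need two known results.

**Proposition 5.1** ([25, Theorem 2.6.9]). *Under (3.1), $\log D(\mathcal F_{1,1},u)\le Ku^{-\alpha}$ for all $u>0$.*

**Proposition 5.2** ([26, Theorem 2.1], rescaled). *Suppose that $|g|\le8$ and $\mu g^2\le\sigma^2$ for all $g\in\mathcal C$, where $0<\sigma<8$. Put $J=\int_0^\sigma\sqrt{1+\log D(\mathcal C,u)}\,du$. The empirical measure $\nu$ of $k$ independent points from $\mu$ satisfies*

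$$\mathbb E\sup_{g\in\mathcal C}|(\nu-\mu)g|\le K\Big(\frac J{\sqrt k}+\frac{J^2}{\sigma^2k}\Big).$$

The plan is to turn a separated family of losses into a family of measures with bounded density, and to describe these measures by short samples. The passage to a bilinear form and the iteration over scales follow the entropy duality arguments of [4]. Lemma 5.2 is a form of the Maurey–Carl estimate [5], and combining such estimates over scales is standard for convex hulls [6]. A change of measure similar to Lemma 5.1 appears in [12]. The new step is Lemma 5.3. There, one short sample fixes common nets for many measures at once, after which the Maurey–Carl estimate applies at every scale.

In the next three lemmas, $\Omega$ is finite, $Q'$ is a probability measure on $\Omega$, and $L\ge1$. We consider a finite family $(\mu_i)_{i\in I}$ of probability measures with $\mu_i\le e^LQ'$. A property can be *arranged at cost $b$* if it holds on a subfamily with at least $e^{-b}|I|$ members. Successive costs add.

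**Lemma 5.1.** *If $E_i\subset\Omega^k$ and $\mu_i^k(E_i)\ge1/2$ for all $i$, then at cost $kL+\log2$ we can arrange that the $E_i$ have a common point.*

*Proof.* A random point with law $(Q')^k$ lies in each $E_i$ with probability at least $e^{-kL}/2$. Average over $i$. ∎

**Lemma 5.2.** *Let $\mathcal E$ be a set of at most $M$ functions with $\mu_iv^2\le\sigma^2$ for all $i\in I$ and $v\in\mathcal E$. For any $b>0$, at cost $7b$ we can arrange that*

$$|(\mu_i-\mu_{i'})v|\le K\sigma\sqrt{L\log(2+M/b)/b}\qquad\text{for all }i,i',v.$$

*Proof.* Put $\xi=\log(2+M/b)$. Choose an odd integer $p\in[2\xi+1,2\xi+3]$, so that $3\le p\le7\xi$. Let $q=\lfloor b/(Lp)\rfloor$. If $q=0$, then $b<7L\xi$ and the trivial bound $2\sigma$ suffices. Otherwise $b\ge3$, and we put $\theta=6\sigma/\sqrt q\le K\sigma\sqrt{L\xi/b}$.

Draw $p$ groups of $q$ points from $\mu_i$. Let $\hat v$ be the median of the $p$ group means of $v$. Chebyshev's inequality gives, for $x\ge1$,

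$$\mathbb P(|\mu_iv-\hat v|\ge x\theta)\le2^p(36x^2)^{-p/2}=(3x)^{-p}.$$

Let $\omega_v$ be $(\mu_iv-\hat v)/\theta$ rounded towards zero. Then $\mathbb E|\omega_v|\le2\cdot3^{-p}\le e^{-2\xi}$. So $\|\omega\|_1\le S:=2Me^{-2\xi}$ with probability at least $1/2$. By Lemma 5.1, at cost $b+\log2$ one sample has this property for all remaining $i$.

Since $Me^{-\xi}\le b$, the number of integer vectors with $\|\omega\|_1\le S$ is at most

$$e^{\xi S}\Big(\sum_{x\in\mathbb Z}e^{-\xi|x|}\Big)^M\le\exp(\xi S+4Me^{-\xi})\le e^{5b}.$$

At cost $5b$ we make $\omega$ common as well. Then $|(\mu_i-\mu_{i'})v|\le2\theta$. ∎

**Lemma 5.3.** *Let $\mathcal H\ni0$ be a class of functions $\Omega\to[-1,1]$ satisfying (3.1), and let $0<\eta\le1$. Suppose that $f_i\in\mathcal F_{d,\gamma}$ and $|(\mu_i-\mu_{i'})(f_i-f_{i'})|>\eta$ for all $i\ne i'$. Then, with $U_\eta=(\sqrt L/\eta)^\alpha$,*

$$\log|I|\le K\big[\gamma^\alpha U_\eta+d\log(2+U_\eta/d)+L\ell(1/\eta)\big].\tag{5.2}$$

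*Proof.* Without using the separation, we show that at the cost (5.2) we can arrange $|(\mu_i-\mu_{i'})(f_i-f_{i'})|\le K_1\eta$ for all pairs, where $K_1\ge1$ depends only on $A,V$. Applying this with $\eta/K_1$ changes the cost by a constant factor and leaves a single index, which proves the lemma.

*Step 1: a common metric.* Let $\nu$ be the empirical measure of $k=\lceil\kappa\ell(1/\eta)\rceil$ points from $\mu_i$, where $\kappa$ is a large constant. We claim that with probability at least $1/2$, for all $h,h'\in\mathcal H$,

$$\mu_i(h-h')^2\le2\nu(h-h')^2+\eta,\tag{5.3}$$

$$\mu_i(h-h')^2\le3\eta\ \Longrightarrow\ |(\mu_i-\nu)(h-h')|\le\eta.\tag{5.4}$$

The classes of differences and of squared differences have packing numbers at most $(K/u)^{2V}$ for $u\le1$. For a subclass with second moments at most $\sigma^2\in[\eta,32]$, Proposition 5.2 therefore bounds the expected supremum by $K\sigma\sqrt{\eta/\kappa}$. By Markov's inequality, (5.4) fails with probability at most $K/\sqrt\kappa$.

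For $j\ge1$ with $2^{j-1}\eta<4$, consider the functions $g=(h-h')^2$ with $2^{j-1}\eta<\mu_ig\le2^j\eta$. They satisfy $\mu_ig^2\le2^{j+2}\eta$. Outside an event of probability $K2^{-j/2}/\sqrt\kappa$, all of them have $\nu g\ge\mu_ig-2^{j-2}\eta\ge\mu_ig/2$. Summing the failure probabilities proves the claim.

By Lemma 5.1, at cost $KL\ell(1/\eta)$ we arrange that one measure $\nu$ satisfies (5.3) and (5.4) for all $i$.

*Step 2: common nets.* Let $J$ be the least positive integer with $4^{-J}\le\eta$. Put $\mathcal H_0=\{0\}$. For $1\le j\le J$, let $\mathcal H_j$ be a maximal $2^{-j}$-separated subset of $\mathcal H$ in $L_2(\nu)$. Let $\pi_Jh$ be a nearest point to $h$ in $\mathcal H_J$. Recursively, let $\pi_{j-1}h$ be a nearest point to $\pi_jh$ in $\mathcal H_{j-1}$, with ties broken by a fixed rule.

The set $\mathcal E_j=\{\pi_jh-\pi_{j-1}h:h\in\mathcal H\}$ has at most $A^V2^{jV}$ elements. Since $\eta\le4\cdot4^{-j}$, (5.3) gives $\mu_iv^2\le12\cdot4^{-j}$ for $v\in\mathcal E_j$. It also gives $\mu_i(h-\pi_Jh)^2\le3\eta$. Hence, by (5.4),

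$$|(\mu_i-\mu_{i'})(h-\pi_Jh)|\le2\eta.\tag{5.5}$$

*Step 3: fixing the means at each scale.* Put

$$B=d+\gamma^\alpha U_\eta,\qquad\varepsilon=\sqrt L\,B^{-1/\alpha},\qquad j_0=V^{-1}\log_2B.$$

Note that $1/\alpha=1/2+1/V$ and $\gamma\varepsilon\le\eta$. We apply Lemma 5.2 to each $\mathcal E_j$, writing $x=j-j_0$.

If $x\ge0$, take $b=B2^{-x/2}$. The resulting accuracy is $K\varepsilon2^{-3x/4}\sqrt{1+x}\le K\varepsilon2^{-x/2}$.

If $x<0$, take $b=B2^{xV}$. For each $v\in\mathcal E_j$, the numbers $\mu_iv$ then lie in an interval of length $K\varepsilon2^{|x|(1+V/2)}$. Cut each interval into $\lceil2^{|x|(3+V)/2}\rceil$ equal parts, and fix the part containing $\mu_iv$ for every $v$. This costs a further $KB2^{-|x|V}(1+|x|)$ and gives accuracy $K\varepsilon2^{-|x|/2}$.

The costs sum to at most $KB$. Summing the accuracies and using (5.5), we obtain for all $h\in\mathcal H$ and all remaining $i,i'$

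$$|(\mu_i-\mu_{i'})\pi_jh|\le K\varepsilon\quad(j\le J),\qquad|(\mu_i-\mu_{i'})h|\le K\varepsilon+2\eta,\tag{5.6}$$

$$|(\mu_i-\mu_{i'})(h-\pi_jh)|\le2\eta+K\varepsilon2^{-(j-j_0)/2}\quad(j_0\le j\le J).\tag{5.7}$$

*Step 4: the combinations.* Call a function $v$ negligible if $|(\mu_i-\mu_{i'})v|\le K\eta$ for all remaining $i,i'$. Every tail is negligible, by (5.6) and $\gamma\varepsilon\le\eta$.

Put $\Theta=2+\varepsilon/\eta$ and $j_1=\min\{J,\lceil j_0+2\log_2\Theta\rceil\}$. In each head, replace every $h$ by $\pi_{j_1}h$. The change is negligible by (5.5) or (5.7). Then round the weights down to multiples of $1/(d\Theta)$. This removes total weight at most $1/\Theta$, so the change is negligible by (5.6).

A rounded head is determined by a multiset of $d$ elements of $\mathcal H_{j_1}$ and by $d$ nonnegative integers with sum at most $d\Theta$. Since $|\mathcal H_{j_1}|\le KB\Theta^{2V}$, the logarithm of the number of rounded heads is at most

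$$d\log\big(e(1+KB\Theta^{2V}/d)\big)+d\log\big(e(1+\Theta)\big)\le K(B+d\log\Theta).$$

Moreover $\varepsilon/\eta\le(U_\eta/d)^{1/\alpha}$, so $\log\Theta\le K\log(2+U_\eta/d)$. Within the cost (5.2) we can therefore make the rounded head common. All differences $f_i-f_{i'}$ are then negligible. ∎

We now prove the theorem. Norms are in $L_2(Q)$, and $L=\log(e/R)$. Fix $s\in(0,1]$, $\rho=s\sqrt R$ and $g_0\in\mathcal G\cup\{0\}$. Let $g_i=\psi\circ f_i\in\mathcal G$, $i\in I$, be within $\rho$ of $g_0$ and pairwise more than $\rho/2$ apart.

It suffices to show $\log|I|\le Ks^{-\beta}\Phi$, where $\Phi$ is $\Psi_0$ or $\Psi$ as appropriate. Indeed, $\mathcal G$ lies in the ball of radius $\sqrt R$ about $0$. Taking maximal separated sets, we can repeatedly cover its intersection with each ball by balls of half the radius, and the logarithms of the counts form a geometric series.

*The measures.* The function $g_i-g_0$ is bounded by $1$ and is supported on a set of measure at most $2R$. Hence $Q|g_i-g_0|\le m:=2sR$. Let $\Omega=\operatorname{supp}Q\times\{-1,0,1\}$, and let $Q'$ be the product of $Q$ and the uniform law. The measure $\mu_i$ gives mass $Q(z)|g_i(z)-g_0(z)|/m$ to the point $(z,\operatorname{sign}(g_i-g_0)(z))$. It spreads its remaining mass over the points $(z,0)$ in proportion to $Q$. Then

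$$\mu_i\le e^{L'}Q',\qquad L'=\log\frac3{sR}\le2L\log(e/s).$$

For a function $v$, put $v^*(z,\tau)=\tau v(z)$. The class $\{h^*:h\in\mathcal H\}$ satisfies (3.1), and

$$(\mu_i-\mu_{i'})v^*=\frac{Q[(g_i-g_{i'})v]}m,\qquad\mu_i(v^*)^2\le\frac{\|v\|^2}m,\qquad\frac{\rho^2}m=\frac s2.\tag{5.8}$$

Write $f_i=b_i+u_i$ as head plus tail. By (3.1) and rounding of the weights, the heads have an $x$-net of size $(K/x)^{d(V+1)}$ for $x\le1$. At cost $Kd(L'+\log(e/\delta))$ we thus obtain $I_1\subset I$ and a function $b$ with $\|b_i-b\|\le\delta\rho/16$ for all $i\in I_1$.

*General $\psi$.* For $i\in I_1$, let $\tilde g_i=\psi\circ(b+u_i)$, so that $\|\tilde g_i-g_i\|\le\rho/16$. For $i\ne i'$, (5.8) and the Cauchy–Schwarz inequality give

$$(\mu_i-\mu_{i'})(\tilde g_i-\tilde g_{i'})^*\ge\frac{3\|g_i-g_{i'}\|^2}{4m}>\frac{3s}{32}.\tag{5.9}$$

Let $\mathcal C=\{(\tilde g_i-\tilde g_{i'})^*:i,i'\in I_1\}$. By (5.8), its second moments are at most $5s$ under each of our measures. By Proposition 5.1, $\log D(\mathcal C,u)\le K(\gamma/(\delta u))^\alpha$.

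Put $W=1+(\gamma/\delta)^\alpha s^{-\alpha/2}$. For a sample of size $k$, Proposition 5.2 bounds the expected supremum by $K(\sqrt{sW/k}+W/k)$. Take $k=\lceil\kappa W/s\rceil$ with $\kappa$ large. The supremum is then at most $s/25$ with probability at least $1/2$.

Since $2/25<3/32$, (5.9) shows that no sample has this property for two different indices. Lemma 5.1 gives $|I_1|\le2e^{kL'}$. Therefore

$$\log|I|\le Ks^{-1-\alpha/2}\log(e/s)\,\Psi_0\le Ks^{-\beta}\Psi_0.$$

*Monotone $\psi$ and $V>2$.* The product $(\psi(a)-\psi(a'))(a-a')$ has constant sign, and its absolute value is at least $\delta(\psi(a)-\psi(a'))^2$. Hence

$$|Q[(g_i-g_{i'})(f_i-f_{i'})]|\ge\delta\|g_i-g_{i'}\|^2.\tag{5.10}$$

By (5.8), Lemma 5.3 applies to $(\mu_i,f_i^*)_{i\in I}$ with $L'$ and $\eta=\delta s/8$. Rescaling each term as in (5.1), and using $\alpha<\beta$, we get

$$\log|I|\le Ks^{-\beta}\big[\gamma^\alpha U+d\log(2+U/d)+L\ell(1/\delta)\big].\tag{5.11}$$

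For $i\ne i'$ in $I_1$, the heads contribute at most $\delta\|g_i-g_{i'}\|^2/4$ to the left side of (5.10). So $|(\mu_i-\mu_{i'})(u_i-u_{i'})^*|>\delta s/16$. If $\gamma=0$, this forces $|I_1|\le1$. Otherwise apply Lemma 5.3 to the functions $u_i^*/\gamma$, with parameters $(1,1)$ in place of $(d,\gamma)$ and with $\eta=\min\{1,\delta s/(16\gamma)\}$. Adding the cost of $I_1$ gives

$$\log|I|\le Ks^{-\beta}\big[\gamma^\alpha U+d\log(e/\delta)+L(d+\ell(\gamma/\delta))\big].\tag{5.12}$$

If the minimum in (3.2) equals $\ell(1/\delta)$, use (5.11). Otherwise $d\le\ell(1/\delta)$. Then $U/d\ge c\delta^{-(\alpha-1)/2}$, so $\log(e/\delta)\le K\log(2+U/d)$, and we use (5.12). In both cases $\log|I|\le Ks^{-\beta}\Psi$. ∎

### 5.2. Proof for Theorem 3.2

We cut the loss into layers, apply Theorem 3.1 to each layer, and finish by localization as in [3]. We use the following form of Talagrand's inequality.

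**Proposition 5.3** ([20, Theorem 3]). *Let $\xi_1,\dots,\xi_n$ be independent. Let $Z=\sup_v|\sum_i(v(\xi_i)-\mathbb Ev(\xi_i))|$, over a countable class with $|v|\le b$ and $\sum_i\operatorname{Var}v(\xi_i)\le\sigma^2$. For $x>0$, with probability at least $1-e^{-x}$,*

$$Z\le2\mathbb EZ+\sigma\sqrt{8x}+35bx.$$

Fix $d,\gamma,\delta$. Put $\varphi=\varphi_\delta$, $\mathcal L=\{\varphi\circ f:f\in\mathcal F_{d,\gamma}\}$ and $T(r)=T(d,\gamma,\delta,r)$. The function $T(r)$ is nonincreasing. Let $\epsilon_i$ be independent random signs.

**Lemma 5.4.** *For every sample and every $r\in(0,1]$,*

$$\mathbb E_\epsilon\sup_{g\in\mathcal L,\ P_ng\le r}\Big|\sum_i\epsilon_ia_ig(z_i)\Big|\le K\sqrt{rT(r)/n'}.$$

*Proof.* We have $\varphi=\sum_{j\ge1}2^{-j}\psi_j$, where $\psi_j=\min\{1,(2^j\varphi-1)_+\}$. If $P_n(\varphi\circ f)\le r$, then

$$P_n(\psi_j\circ f>0)\le R_j:=\min\{1,2^jr\}.$$

In case (i), $\psi_j$ is monotone and $\delta_j^{-1}$-Lipschitz with $\delta_j=\delta2^{-(j+3)/2}$, because it varies only where $\sqrt\varphi\le2^{(1-j)/2}$. In case (ii) we can take $\delta_j=\delta2^{-j}$. Let $\Phi$ be $\Psi$ in case (i) and $\Psi_0$ in case (ii).

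The Rademacher process is subgaussian for the metric $\|\cdot\|_{L_2(P_n)}/\sqrt{n'}$. Apply Dudley's entropy integral [25, Corollary 2.2.8] and Theorem 3.1 with $Q=P_n$. The integral converges because $\beta<2$. The expectation in the lemma is therefore at most

$$\frac K{\sqrt{n'}}\sum_{j\ge1}2^{-j}\sqrt{R_j\,\Phi(d,\gamma,\delta_j,\log(e/R_j))}.$$

In case (i), (5.1) bounds the $j$-th summand by $K2^{-j(2-\alpha)/4}\sqrt{rT(r)}$, which is summable.

In case (ii), the first term of $\Psi_0$ contributes at most $K\sqrt{rd\log(e/(\delta r))}$ to the sum. The second contributes at most

$$K(\gamma/\delta)^{\alpha/2}\Big(\sqrt r\sum_{j:\,2^jr\le1}2^{j(\alpha-1)/2}\sqrt{\log\frac e{2^jr}}+r^{1-\alpha/2}\Big).$$

This is at most $K(\gamma/\delta)^{\alpha/2}\sqrt{r\chi(r)}$ in each of the cases $\alpha>1$, $\alpha=1$ and $\alpha<1$. ∎

Fix $r\in(0,1]$, and let $Z=\sup\{|Pg-P_ng|:g\in\mathcal L,\ Pg\le r\}$. Every such $g$ has $P_ng\le\min\{1,r+Z\}$. Symmetrization, Lemma 5.4, the monotonicity of $T$ and Jensen's inequality give

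$$\mathbb EZ\le K\sqrt{(r+\mathbb EZ)T(r)/n'}.$$

Solve this for $\mathbb EZ$. Then apply Proposition 5.3 with $\xi_i=(i,z_i)$, $v(i,z)=a_ig(z)$, $b=1/n'$, $\sigma^2=r/n'$ and $x=t+\kappa T(r)$, where $\kappa$ is a large constant. Outside an event of probability $e^{-t-\kappa T(r)}$,

$$Z\le K\Big(\sqrt{\frac{r(T(r)+t)}{n'}}+\frac{T(r)+t}{n'}\Big).\tag{5.13}$$

Take a union bound over $d\ge1$, $\delta=2^{-k}$, $r=2^{-j}$ and $\gamma=2^{-l}$, where $j,k\ge0$ and $0\le l\le j+k$. In both cases $T\ge c(d+j+k)$, so for large $\kappa$ the total failure probability is at most $e^{-t}$.

Now take any $f,\delta,\gamma$, and put $g=f_{\varphi_\delta}$ and $d=d(f;\gamma)$. Round $Pg$ up to $r=2^{-j}\le2Pg$. Round $\gamma$ up to a grid value $\gamma'\le\max\{2\gamma,\delta r\}$. These changes multiply $T$ by at most a constant, since $T\ge c(d+\log(e/r))$ and $r^\alpha\chi(r)\le K$.

With $y=(T(d,\gamma,\delta,Pg)+t)/n'$, (5.13) gives $Pg-P_ng\le K(\sqrt{yPg}+y)$. If $y\le Pg$, this is (3.3). If $y>Pg$, then $Pg-P_ng\le Pg\le\sqrt{yPg}$ directly. ∎

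### 5.3. Proof for Corollary 3.1

Apply Theorem 3.2(i) to each class with equal weights, with $t+\log2$ in place of $t$, and with

$$\varphi_\delta(s)=\min\{1,(1-s/\delta)_+\}^2.$$

Round $\delta_j$ down to $\delta\in\Delta$. By (5.1), this changes $\Psi$ by at most a constant factor. The expected loss $r$ is at least $e_j(f)$, and the empirical loss is at most $\hat e_j$.

If $r\le\hat e_j+\Psi(d_j,\gamma_j,\delta_j,1)/n_j$, the required bound on $e_j(f)$ already holds. Otherwise $\log(e/r)\le L_j$, and so $r-\hat e_j\le K\sqrt{rT_j/n_j}$. Solving this quadratic inequality in $\sqrt r$ gives

$$r\le\hat e_j+K\sqrt{\hat e_jT_j/n_j}+KT_j/n_j.$$

Multiply by $\lambda_j$ and add. ∎

### 5.4. Proof for Theorem 3.3

As in the lower bounds of [2, 10], the classifier will err on points that the sample visits too rarely. Hadamard matrices are used for related purposes in [1, 8]. We need the following known facts.

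**Proposition 5.4** (Spencer [23], with the rounding theorem of [19]). *There is an absolute constant $C_0\ge1$ such that, for every $\Gamma\in[-1,1]^{k\times k}$ and $y\in\mathbb R^k$, some $z\in\mathbb Z^k$ satisfies $\|z-y\|_\infty\le1$ and $\|\Gamma(z-y)\|_\infty\le C_0\sqrt k$.*

**Proposition 5.5.** *(a) [15] If $X$ is binomial with parameters $n$ and $q\le1/2$, and if $0<\epsilon\le1/2$ and $\epsilon^2nq\ge3$, then $\mathbb P(X\le(1-\epsilon)nq)\ge e^{-9\epsilon^2nq}$.*

*(b) [14] Any set of multinomial counts $X_1,\dots,X_m$ satisfies $\mathbb P(X_i>a\text{ for all }i)\le\prod_i\mathbb P(X_i>a)$.*

Assume $\delta\le1/16$, and put $m=\lfloor1/r\rfloor$. The instance space consists of $k$ rows of $m$ points and one extra point $*$. A *selection* is a set $S$ that contains at most one point of each row and does not contain $*$.

Call $k$ *feasible* if some class $\mathcal H$ satisfying (3.1) with $A=4$ has the following property. For every selection $S$, there is $f\in conv(\mathcal H)\cap\mathcal F_{d,\gamma}$ with $f\le0$ on $S$ and $f>\delta$ elsewhere.

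**Lemma 5.5.** *There is a feasible $k\ge1$ with $kL\ge c\Psi^-(d,\gamma,\delta,L)$.*

*Proof.* We take $\mathcal H=\{0,1\}\cup(-\mathcal D)$ for a dictionary $\mathcal D$, and $f=\delta(7-8u)$. Here $u$ will be a nonnegative combination of elements of $\mathcal D$, with $u\ge7/8$ on $S$ and $u\le5/8$ elsewhere. Let $W$ be the total weight that $f$ puts on $-\mathcal D$. If $W\le1/2$, then $f\in conv(\mathcal H)$, with the unused weight placed on $0$.

*The third term of $\Psi^-$.* Let $\mathcal D$ consist of the indicators of single points. Under any probability measure, at most $4/x^2$ of them have norm above $x/2$. So $D(\mathcal H,x)\le4/x^2+3\le(4/x)^V$ for $x\le1$. Taking $u=1_S$ uses at most $k$ terms of weight $8\delta$. Hence

$$k=\min\{d-1+\lfloor\gamma/(8\delta)\rfloor,\ \lfloor1/(16\delta)\rfloor\}\ge c\min\{d+\gamma/\delta,\ 1/\delta\}\tag{5.14}$$

is feasible, and it is at least $1$.

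*The first two terms.* Let $k$ be a power of two, and let $\Gamma$ be a $k\times k$ Hadamard matrix. Put $p=\lceil16L\rceil$. Choose $c_1,\dots,c_m\in\{-1,1\}^p$ with pairwise inner products at most $p/2$. A random choice works with positive probability, by Hoeffding's inequality and $\binom m2e^{-p/8}<1$. Define $M=kp$ functions by

$$v_{j,l}(i,x)=\Gamma_{ij}c_x(l),\qquad v_{j,l}(*)=0\qquad(j\le k,\ l\le p).$$

Given $S$, put $\sigma^l_i=c_x(l)$ if $(i,x)\in S$, and $\sigma_i^l=0$ if $S$ misses row $i$. Let $\kappa=8C_0$ and $y^l=\kappa\Gamma^{\top}\sigma^l/\sqrt k$. Then $\Gamma y^l=\kappa\sqrt k\,\sigma^l$ and $\|y^l\|_2\le\kappa\sqrt k$. Round $y^l$ to $z^l$ by Proposition 5.4, and set

$$u=\frac1{\kappa p\sqrt k}\sum_{j,l}z^l_jv_{j,l}.$$

The value $u(i,x)$ is within $1/8$ of $p^{-1}\sum_lc_x(l)\sigma_i^l$. Thus $u\ge7/8$ on $S$ and $u\le5/8$ elsewhere. Also $\sum_{j,l}|z_j^l|\le(\kappa+1)M$.

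We now group the terms. List the $M$ functions in a fixed order. The sum $\sum z_j^lv_{j,l}$ is produced by at most $(\kappa+2)M$ instructions of three kinds: add the current function, subtract it, or move to the next one. Given an integer $1\le N\le M$, cut these instructions into $N$ consecutive pieces of length at most $b=\lceil(\kappa+2)M/N\rceil$.

Each piece produces a function bounded by $b$, which is determined by its starting position and its instructions. It therefore lies in a set of at most $M4^b$ functions that does not depend on $S$. Let $\mathcal D$ be this set multiplied by $\theta/b$, where $\theta=(M4^b)^{-1/V}$.

The dictionary has at most $\theta^{-V}$ elements, each bounded by $\theta$. Considering $x<2\theta$ and $x\ge2\theta$ separately gives $D(\mathcal H,x)\le(2/x)^V+2\le(4/x)^V$ for $x\le1$.

The function $f$ uses $N$ elements of $-\mathcal D$. Since $Nb\le(\kappa+3)M$, their total weight is

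$$W=\frac{8\delta Nb}{\theta\kappa p\sqrt k}\le K\delta L^{-1/2}M^{1/\alpha}4^{b/V}.$$

Consequently, for a constant $K_2$ depending only on $V$,

$$W^\alpha\le\frac MU\,e^{K_2M/N}.\tag{5.15}$$

Let $c_0>0$ be a small constant. If $M\le c_0\gamma^\alpha U$, take $N=M$. Then (5.15) gives $W\le\gamma/2$, so $f\in\mathcal F_{1,\gamma}$ and $k$ is feasible.

If $M\le c_0d\log(2+x)$, where $x=U/d\ge1$, take $N=\min\{d-1,M\}$. Then $M/N\le1+2c_0\log(2+x)$, and (5.15) gives

$$W^\alpha\le c_0e^{K_2}\,\frac{(2+x)^{2c_0K_2}\log(2+x)}x\le2^{-\alpha}.$$

The last inequality holds uniformly in $x\ge1$ when $c_0$ is small. So $f\in\mathcal F_{d,0}$, and $k$ is again feasible.

Put $M_0=c_0\max\{\gamma^\alpha U,\ d\log(2+U/d)\}$. If $M_0\ge p$, the largest power of two with $kp\le M_0$ is feasible and satisfies $kL\ge cM_0$. If $M_0<p$, the value (5.14) already satisfies $kL\ge cM_0$. The larger of the feasible values found proves the lemma. ∎

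Take $k$ from Lemma 5.5. Give each of the $km$ points probability $q=r/k$, and give $*$ the remaining probability. Put $\bar n=nq$ and

$$\tau=\begin{cases}\bar n&\text{if }\bar n\le\frac14\log m,\\ \sqrt{\bar n\log m/18}&\text{otherwise.}\end{cases}$$

Call a point of a row *light* if it is sampled at most $\bar n-\tau$ times. For small $r$, each such point is light with probability at least $m^{-1/2}$. In the first case this follows from $(1-q)^n\ge e^{-2\bar n}$. In the second it follows from Proposition 5.5(a) with $\epsilon=\tau/\bar n$.

By Proposition 5.5(b), a given row has no light point with probability at most $e^{-\sqrt m}\le1/4$. By Markov's inequality, with probability at least $1/2$ at least half of the rows contain a light point. Select one light point from each such row, and take the corresponding $f$. Then $r/2\le e_1(f)\le r$, and

$$e_1(f)-\hat e_1(f,\delta)\ge\frac{k\tau}{2n}\ge\frac12\min\Big\{r,\sqrt{\frac{rk\log m}{18n}}\Big\}.$$

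Since $k\log m\ge c\Psi^-$, this is the required inequality. Finally, if $nr\le c\Psi^-$ with $c$ small enough, then $\bar n\le\frac14\log m$. Light points are then absent from the sample, so $\hat e_1(f,\delta)=0$. ∎

## REFERENCES

[1] N. Alon, A. Gonen, E. Hazan, and S. Moran, Boosting simple learners, *STOC*, 2021.

[2] P. Auer and R. Ortner, A new PAC bound for intersection-closed concept classes, *Machine Learning* **66** (2007).

[3] P. Bartlett, O. Bousquet, and S. Mendelson, Local Rademacher complexities, *Ann. Statist.* **33** (2005).

[4] J. Bourgain, A. Pajor, S. Szarek, and N. Tomczak-Jaegermann, On the duality problem for entropy numbers of operators, *Lecture Notes in Math.* **1376**, Springer, 1989.

[5] B. Carl, Inequalities of Bernstein–Jackson-type and the degree of compactness of operators in Banach spaces, *Ann. Inst. Fourier* **35** (1985).

[6] B. Carl, I. Kyrezi, and A. Pajor, Metric entropy of convex hulls in Banach spaces, *J. London Math. Soc.* **60** (1999).

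[7] C. Cortes, A. Mao, M. Mohri, and Y. Zhong, Balancing the scales: A theoretical and algorithmic framework for learning from imbalanced data, *ICML*, 2025.

[8] A. da Cunha, K. G. Larsen, and L.-Y. Zou, Boosting and the expressive power of simple weak learners via the γ-VC dimension, arXiv:2610.10383, 2026.

[9] W. Gao and Z.-H. Zhou, On the doubt about margin explanation of boosting, *Artificial Intelligence* **203** (2013).

[10] A. Grønlund, L. Kamma, and K. G. Larsen, Margins are insufficient for explaining gradient boosting, *NeurIPS*, 2020.

[11] D. Haussler, Sphere packing numbers for subsets of the Boolean n-cube with bounded Vapnik–Chervonenkis dimension, *J. Combin. Theory Ser. A* **69** (1995).

[12] M. M. Høgsgaard, Tight generalization bound for AdaBoost, arXiv:2607.26838, 2026.

[13] M. M. Høgsgaard and K. G. Larsen, Improved margin generalization bounds for voting classifiers, *COLT*, 2025.

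[14] K. Joag-Dev and F. Proschan, Negative association of random variables with applications, *Ann. Statist.* **11** (1983).

[15] P. Klein and N. Young, On the number of iterations for Dantzig–Wolfe optimization and packing-covering approximation algorithms, *SIAM J. Comput.* **44** (2015).

[16] V. Koltchinskii and D. Panchenko, Complexities of convex combinations and bounding the generalization error in classification, *Ann. Statist.* **33** (2005).

[17] V. Koltchinskii, D. Panchenko, and F. Lozano, Bounding the generalization error of convex combinations of classifiers: Balancing the dimensionality and the margins, *Ann. Appl. Probab.* **13** (2003).

[18] K. G. Larsen and N. Schalburg, Tight margin-based generalization bounds for voting classifiers over finite hypothesis sets, arXiv:2511.20407, 2025.

[19] L. Lovász, J. Spencer, and K. Vesztergombi, Discrepancy of set-systems and matrices, *European J. Combin.* **7** (1986).

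[20] P. Massart, About the constants in Talagrand's concentration inequalities for empirical processes, *Ann. Probab.* **28** (2000).

[21] M.-T. Pham and T.-J. Cham, Bounding an asymmetric error of a convex combination of classifiers, *Journal of Computer Science and Cybernetics* **28** (2012) 310–322.

[22] R. Schapire, Y. Freund, P. Bartlett, and W. S. Lee, Boosting the margin: A new explanation for the effectiveness of voting methods, *Ann. Statist.* **26** (1998).

[23] J. Spencer, Six standard deviations suffice, *Trans. Amer. Math. Soc.* **289** (1985).

[24] N. Srebro, K. Sridharan, and A. Tewari, Smoothness, low noise and fast rates, *NIPS*, 2010.

[25] A. van der Vaart and J. Wellner, *Weak Convergence and Empirical Processes*, Springer, 1996.

[26] A. van der Vaart and J. Wellner, A local maximal inequality under uniform entropy, *Electron. J. Statist.* **5** (2011).

[27] P. Viola and M. Jones, Fast and robust classification using asymmetric AdaBoost and a detector cascade, *Neural Information Processing Systems*, MIT Press, 2002.
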